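# How Much Smart Meter Privacy Can a Secret Energy Harvest Provide?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting device (EHD) masks a user's load from the utility provider (UP) both by supplying energy and by being unpredictable. We give sharp limits on the second effect. For independent, identically distributed loads, an independent harvest and any battery size, we show that a system leaking $r$ nats per slot about the load can be operated so that it leaks at most
$$\Psi(r)=\inf_{0<s<1}\frac1s\Big(r+\ln\frac{\pi s}{\sin\pi s}\Big)$$
nats about the load and the harvest together. For every $r>0$ and every finite battery, $\Psi(r)$ is the exact worst case over load and harvest distributions. Consequently, hiding the harvest from the UP saves at most $\ln r+1+o(1)$ nats as $r\to\infty$, and we show that both terms are attained. Without a battery, the worst-case leakage to a UP that knows the harvest is $(1+o(1))\,r\ln(1/r)$ as $r\to0$. For finite-alphabet loads with arbitrary memory, the saving is at most $2\ln r+O(1)$ as $r\to\infty$, whatever the alphabet size.

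## I. Introduction

The readings of a smart meter (SM) reveal the activities of a household. One defense is to change the energy actually drawn from the grid, using a battery [4], [7] or a second energy source [5], [6]. The remaining exposure is commonly measured by the mutual information rate between the demand and the readings.

Giaconi, Gündüz and Poor [1] studied this problem for an EHD whose battery cannot be charged from the grid. Without a battery, they characterized the minimum leakage $\mathcal I_0$ when the harvest is hidden from the UP and the minimum leakage $\bar{\mathcal I}_0$ when it is known. They proved $\mathcal I_0\le\bar{\mathcal I}_0$ and observed a substantial gap for binary loads. The two rates coincide for an infinite battery [2]. For finite batteries there are numerical results [2] and, in a model with grid charging, dynamic programs [3]. The latter work also counts the harvest itself as private information.

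A solar harvest can be estimated from the weather, so it matters how much privacy rests on its secrecy. The chain rule bounds the gap by the entropy of the harvest, but this bound grows with the alphabet and is vacuous for continuous harvests. We know of no distribution-free bound. None can hold for a fixed policy: an output equal to load minus harvest may leak little, yet it discloses the load exactly once the harvest is revealed.

We show that every policy can be converted into one that needs no secrecy, and we find the exact worst-case price of doing so for memoryless loads. This gives a lower bound on the hidden-harvest leakage at every battery capacity $B$:
$$\mathcal I_B\ \ge\ s\,\bar{\mathcal I}_B-\ln\frac{\pi s}{\sin \pi s},\qquad 0<s<1 .$$
In particular, $\mathcal I_B\ge\bar{\mathcal I}_B-1-\ln\bar{\mathcal I}_B$ whenever $1<\bar{\mathcal I}_B<\infty$.

The proof concerns the information needed to choose a point in a random interval. This quantity is a case of Körner's graph entropy [8]; see [9] for its description by intervals. Our main step is a sharp bound on it in terms of the mutual information between the two endpoints. Bounds of the shape $I+\log I+O(1)$ are familiar from channel simulation [10], [11]. There the auxiliary randomness is freely designed, whereas here it is given and constrains the output.

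Section II gives the model. Section III determines the exact trade-off for joint leakage, and Section IV treats a UP that knows the harvest. Section V covers loads with memory, and Section VI concludes.

## II. System Model

We use the model of [1], [2]. In slot $t$ the user demands $X_t\ge0$, the EHD harvests $E_t\ge0$, and the energy management unit (EMU) draws $Y_t$ from the grid. The battery has capacity $B\in[0,\infty]$, and its state $S_t$ starts from a fixed value. An output is *feasible* if
$$0\le Y_t\le X_t,\qquad X_t-Y_t\le S_t+E_t, \tag{1}$$
where $S_{t+1}=\min\{S_t+E_t-X_t+Y_t,\,B\}$.

Unless stated otherwise, $\{X_t\}$ and $\{E_t\}$ are independent of each other, and each is independent and identically distributed (i.i.d.). Their laws $p_X$ and $p_E$ are arbitrary laws on $[0,\infty)$. Information is in nats, and $h_b$ is the binary entropy function.

### A. Definitions

**Definition 1.** A length-$n$ *policy* chooses a feasible $Y_t$, for $t\le n$, as a function of $X^t$, $E^t$ and independent private randomness.

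**Definition 2.** The rates $\mathcal I_B$, $\bar{\mathcal I}_B$ and $\mathcal J_B$ are the infima, over sequences of policies, of the upper limits of
$$\tfrac1n I(X^n;Y^n),\qquad \tfrac1n I(X^n;Y^n|E^n),\qquad \tfrac1n I(X^n,E^n;Y^n),$$
respectively. We call them the *hidden-harvest*, *known-harvest* and *joint* leakage rates.

The chain rule gives $\mathcal I_B\le\bar{\mathcal I}_B\le\mathcal J_B$. For $B=0$ the first two are known.

**Theorem 1** ([1, Theorems 3 and 4]). *We have $\mathcal I_0=\inf I(X;Y)$ and $\bar{\mathcal I}_0=\inf I(X;Y|E)$, where both infima are over $p_{Y|X,E}$ with $(X-E)^+\le Y\le X$.*

We use two standard inequalities [15]. Let $\mathbb E_\otimes$ denote expectation under the product of the marginals of a pair $(A,A')$. If $f(A,A')\ge0$ almost surely under the joint law, the Donsker–Varadhan inequality gives
$$\mathbb E f\le I(A;A')+\ln\mathbb E_\otimes\exp f . \tag{2}$$
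Next, suppose that $Z$ is drawn from a fixed finite measure $\nu$, of total mass $|\nu|$, conditioned on a set $J$ determined by $A$. Comparing the conditional law of $Z$ with $\nu/|\nu|$ gives
$$I(A;Z)\le \mathbb E\ln\frac{|\nu|}{\nu(J)}. \tag{3}$$

Our schemes need only the following property of the battery.

**Lemma 1.** *If $Y^n$ is feasible and $Y_t\le Z_t\le X_t$ for all $t$, then $Z^n$ is feasible.*

*Proof.* By induction, the battery state under $Z^n$ is at least the state under $Y^n$. Hence (1) holds for $Z^n$. ∎

## III. Protecting the Load and the Harvest Together

For $0<s<1$ and $r\ge0$, define
$$\Lambda(s)=\ln\frac{\pi s}{\sin\pi s},\qquad \Psi(r)=\inf_{0<s<1}\frac{r+\Lambda(s)}{s}.$$

**Theorem 2.** *For all $p_X$, $p_E$ and $B\in[0,\infty]$,*
$$\bar{\mathcal I}_B\le\mathcal J_B\le\Psi(\mathcal I_B). \tag{4}$$
*Moreover, for every finite $B$ and every $r>0$,*
$$\sup_{p_X,p_E:\ \mathcal I_B\le r}\mathcal J_B=\Psi(r). \tag{5}$$

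The function $\Lambda(s)=-\sum_{k\ge1}\ln(1-s^2/k^2)$ is strictly convex. The quantity $r_s=s\Lambda'(s)-\Lambda(s)$ increases continuously from $0$ to $\infty$, and
$$\Psi(r_s)=\Lambda'(s)=\frac1s-\pi\cot\pi s. \tag{6}$$
In particular, $\Psi(r)\sim\pi\sqrt{2r/3}$ as $r\to0$. Since $\sin\pi s\ge\pi s(1-s)$, we have $\Lambda(s)\le-\ln(1-s)$. Taking $s=r/(1+r)$ gives
$$\Psi(r)\le r+1+(1+1/r)\ln(1+r). \tag{7}$$

We first prove an inequality for intervals, then derive a scheme that achieves (4), and finally construct systems that attain (5) in the limit.

### A. An Inequality for Random Intervals

Fix $s\in(0,1)$ and put $u(a,b)=a^{1/s}/(a^{1/s}+b^{1/s})$.

**Lemma 2.** *Let $Y\le X$ be real random variables, and let $Q$ be the probability measure with*
$$Q(-\infty,z]=u\big(\Pr\{Y\le z\},\Pr\{X>z\}\big). \tag{8}$$
*Then*
$$\mathbb E_\otimes\big[\mathbf 1\{Y\le X\}\,Q[Y,X]^{-s}\big]\le\frac{\pi s}{\sin\pi s}. \tag{9}$$

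The two arguments of $u$ in (8) sum to at least one, so (8) is a well-defined distribution function.

*Proof.* Write $C=\pi s/\sin\pi s$, $f_0(v)=v^s$, $g_0(w)=(1-w)^s$, and
$$\langle f,g\rangle=-\iint_{0<v<w<1}(w-v)^{-s}f'(v)\,g'(w)\,dv\,dw .$$

*Step 1: an integral inequality.* We claim that every Lipschitz function $\rho$ on $[0,1]$ with $\rho(0)=\rho(1)=1$ satisfies
$$\langle\rho f_0,\rho g_0\rangle\le C. \tag{10}$$
We use a ground-state substitution, a technique known from fractional Hardy inequalities [12].

For $k=0,1,2$ we have $(\rho^kf_0)'(v)=O(v^{s-1})$ and $(\rho^kg_0)'(w)=O((1-w)^{s-1})$. All the brackets below therefore converge absolutely. Euler's beta integral gives
$$\int_0^w(w-v)^{-s}f_0'(v)\,dv=C=-\int_v^1(w-v)^{-s}g_0'(w)\,dw .$$
Hence $\langle\rho^2f_0,g_0\rangle=\langle f_0,\rho^2g_0\rangle=C$. Set
$$G(v,w)=f_0(v)\,g_0(w)\,(\rho(v)-\rho(w))^2\ge0 .$$
Expand the square and integrate by parts, first in $w$ and then in $v$:
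$$
\begin{aligned}
2C-2\langle\rho f_0,\rho g_0\rangle
&=-\iint_{v<w}(w-v)^{-s}\,\partial_w\partial_vG\\
&=-s\iint_{v<w}(w-v)^{-s-1}\,\partial_vG\\
&=s(s+1)\iint_{v<w}(w-v)^{-s-2}\,G\ \ge0 .
\end{aligned}
$$
The first boundary terms vanish because $\partial_vG(v,1)=0$ and $\partial_vG=O(v^{s-1}(w-v))$. This estimate also justifies changing the order of integration. The second boundary terms vanish because $G(0,w)=0$ and $G=O((w-v)^2)$. This proves (10).

*Step 2: finite support.* Let $z_1<\dots<z_K$ be the values taken with positive probability by $X$ or $Y$. Put
$$a_k=\Pr\{Y\le z_k\},\qquad b_k=\Pr\{X\ge z_k\},\qquad a_0=b_{K+1}=0 .$$
Since $Y\le X$, both $a_k$ and $b_k$ are positive for $1\le k\le K$. Let $u_k=u(a_k,b_{k+1})$ and $c_k=u(a_k,b_k)\in(0,1)$. Then
$$0=u_0\le c_1\le u_1\le\dots\le c_K\le u_K=1,\qquad Q[z_j,z_k]=u_k-u_{j-1}.$$

Define $\rho=b_k/g_0$ on $[u_{k-1},c_k]$ and $\rho=a_k/f_0$ on $[c_k,u_k]$. The pieces agree at their endpoints, because $f_0/g_0=a/b$ at the point $u(a,b)$. Thus $\rho$ is Lipschitz, with $\rho(0)=b_1=1$ and $\rho(1)=a_K=1$.

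On $[u_{k-1},c_k]$, the function $\rho f_0$ rises from $a_{k-1}$ to $a_k$ while $\rho g_0$ is constant. On $[c_k,u_k]$, the function $\rho g_0$ falls from $b_k$ to $b_{k+1}$ while $\rho f_0$ is constant. For $j\le k$, we have $0\le w-v\le Q[z_j,z_k]$ on the rectangle $[u_{j-1},c_j]\times[c_k,u_k]$. This rectangle therefore contributes at least
$$\Pr\{Y=z_j\}\Pr\{X=z_k\}\,Q[z_j,z_k]^{-s}$$
to $\langle\rho f_0,\rho g_0\rangle$. Summing over $j\le k$ and using (10) proves (9).

*Step 3: general laws.* Let $\phi_N$ round up to a multiple of $2^{-N}$ and then clip to $[-N,N]$. The measure $Q_N$ that (8) assigns to $(\phi_N(Y),\phi_N(X))$ is the image of $Q$ under $\phi_N$. Hence $Q_N[\phi_N(y),\phi_N(x)]\to Q[y,x]$ for all $y\le x$. Step 2 and Fatou's lemma give (9). ∎

### B. Simulate-and-Raise Scheme

*Proof of (4).* Fix $s$ and a length-$n$ policy with $I(X^n;Y^n)<\infty$. Let $Q_t$ be the measure (8) for the pair $(Y_t,X_t)$. Apply (2) with $\exp f=\mathbf 1\{y\le x\}Q_t[y,x]^{-s}$. By Lemma 2,
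$$s\,\mathbb E\ln\frac1{Q_t[Y_t,X_t]}\le I(X_t;Y_t)+\Lambda(s). \tag{11}$$
In particular, $Q_t[Y_t,X_t]>0$ almost surely.

The EMU now runs the given policy internally, on the true load and harvest and a simulated battery. From the grid it draws an amount $Z_t$, sampled with fresh randomness from $Q_t$ conditioned on $[Y_t,X_t]$. This rule is causal, and it is feasible by Lemma 1. We have
$$
\begin{aligned}
I(X^n,E^n;Z^n)&\le I(X^n,E^n,Y^n;Z^n)\\
&\le\sum_{t=1}^n\mathbb E\ln\frac1{Q_t[Y_t,X_t]}\\
&\le\frac{I(X^n;Y^n)+n\Lambda(s)}{s}.
\end{aligned}
$$
The second line is (3) with $\nu=Q_1\times\dots\times Q_n$. The third uses (11) and $\sum_tI(X_t;Y_t)\le I(X^n;Y^n)$, which holds because the loads are independent. Dividing by $n$ and optimizing over policies and $s$ proves (4). ∎

**Remark 1.** The proof uses no property of the harvest, so (4) also holds when the harvest has memory, is nonstationary, or depends on the load. Moreover, $I(X^n;Z^n|\Theta)\le I(X^n,E^n;Z^n)$ for every side information $\Theta$ such that $\Theta-(X^n,E^n)-Z^n$ is a Markov chain. One policy thus gives the guarantee against all such observers at once.

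### C. An Extremal System

*Proof of (5).* Choose $s$ with $r_s=r$. Let $\xi\sim\mathrm{Beta}(1,s)$ and $V\sim\mathrm{Beta}(s,1-s)$ be independent, and let $\eta=\xi V$. The density of $(\eta,\xi)$ is
$$\frac{\sin\pi s}{\pi s}\,(x-y)^{-s}\cdot sy^{s-1}\cdot s(1-x)^{s-1},\qquad 0<y<x<1. \tag{12}$$
By the beta integral, its marginals are $sy^{s-1}$ and $s(1-x)^{s-1}$. Let $\psi$ be the digamma function. Since $\xi-\eta=\xi(1-V)$ and $\Lambda(s)=\ln[\Gamma(1+s)\Gamma(1-s)]$,
$$\mathbb E\ln\frac1{\xi-\eta}=\psi(1+s)-\psi(1-s)=\Lambda'(s)=\Psi(r). \tag{13}$$
It follows from (12) and (13) that $I(\xi;\eta)=s\Lambda'(s)-\Lambda(s)=r$.

We next show that every random point $\zeta\in[\eta,\xi]$ satisfies
$$I(\xi,\eta;\zeta)\ge\Psi(r). \tag{14}$$
For $0<z<1$,
$$\mathbb E\,\frac{\mathbf 1\{\eta\le z\le\xi\}}{\xi-\eta}
=\frac{\sin\pi s}{\pi}\int_z^1\frac{z^s(1-x)^{s-1}}{x(x-z)^s}\,dx
=\frac{\sin\pi s}{\pi}\int_0^\infty\frac{w^{-s}}{1+w}\,dw=1 .$$
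The first equality uses $\int_0^z sy^{s-1}(x-y)^{-s-1}dy=z^s/(x(x-z)^s)$. The second uses the substitution $w=(x-z)/(z(1-x))$. For $z\notin(0,1)$ the expectation is zero. Applying (2) with $\exp f=\mathbf 1\{\eta\le\zeta\le\xi\}/(\xi-\eta)$, and then (13), gives (14).

Now take a large $L$ and define the load and the harvest by
$$X=L(L+\ln\xi)^+,\qquad E=-L\ln V .$$
They are independent. The memoryless policy $Y=(X-E)^+=L(L+\ln\eta)^+$ is feasible, so data processing gives $\mathcal I_B\le I(\xi;\eta)=r$.

On the other hand, every policy satisfies $(X_t-E_t)^+-B\le Y_t\le X_t$. With $\varepsilon=\max\{B/L,\exp(-L)\}$, it follows that
$$\zeta_t:=\exp(Y_t/L-L)\in[0,1]\cap[\eta_t-\varepsilon,\xi_t+\varepsilon].$$
Let $R(\varepsilon)$ be the infimum of $I(\xi,\eta;\zeta)$ under this constraint. The policy sees $(\xi^n,\eta^n)$ only through $(X^n,E^n)$, so
$$I(X^n,E^n;Y^n)=I(\xi^n,\eta^n;Y^n)\ge\sum_tI(\xi_t,\eta_t;\zeta_t)\ge nR(\varepsilon).$$

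As $L\to\infty$, near-minimizers for $R(\varepsilon)$ have a weakly convergent subsequence of laws on $[0,1]^3$. The limit satisfies $\eta\le\zeta\le\xi$. Mutual information is weakly lower semicontinuous [15], so (14) gives $\liminf_{L\to\infty}\mathcal J_B\ge\Psi(r)$. Together with (4), this proves (5). ∎

## IV. Harvest Known by the UP

We return to the two scenarios compared in [1]. The largest known-harvest leakage compatible with hidden-harvest leakage at most $r$ is
$$\bar\Psi_B(r)=\sup_{p_X,p_E:\ \mathcal I_B\le r}\bar{\mathcal I}_B .$$
By Theorem 2, $\bar\Psi_B\le\Psi$.

### A. Large Leakage

**Theorem 3.** *As $r\to\infty$, uniformly over finite $B$,*
$$\bar\Psi_B(r)=r+\ln r+1+O\Big(\frac{\ln r}{r}\Big).$$

*Proof.* The upper bound follows from (4) and (7).

For the lower bound, let $\xi$ and $U$ be independent and uniform on $[0,1]$. For $m>1$, put $W=U^m$, $X=L\xi$ and $E=LW$. The differential entropy of $W$ is $h(W)=\ln m-m+1$. The variable $\xi-W$ lies in $[-1,1]$ and is negative with probability $1/(m+1)$, so $h(\xi-W)\le h_b(1/(m+1))$. The policy $Y=(X-E)^+$ therefore gives
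$$\mathcal I_B\le I(\xi;\xi-W)\le r(m):=m-1-\ln m+h_b\Big(\frac1{m+1}\Big).$$

Under any policy, the pair $(Y_t,E_t)$ confines $X_t$ to an interval of prior probability at most $W_t+B/L$. Hence
$$I(X^n;Y^n|E^n)\ge\sum_tI(X_t;Y_t,E_t)\ge n\,\mathbb E\ln\frac1{W+B/L}.$$
The last expectation tends to $m$ as $L\to\infty$, so $\bar\Psi_B(r(m))\ge m$. Every large $r$ equals $r(m)$ for some $m=r+\ln r+1+O(\ln r/r)$. ∎

**Remark 2.** Finite integer alphabets suffice in (5) and in Theorem 3. In either construction, replace $X$ by $\lfloor X\rfloor$, and replace $E$ by $\lceil E\rceil$ capped at the largest load. The EMU can resample $(X,E)$ given these values and output $\lfloor(X-E)^+\rfloor$, so the upper bounds on $\mathcal I_B$ persist. The lower bounds hold with $B+2$ in place of $B$.

### B. Small Leakage without a Battery

For small $r$, the worst-case joint leakage has order $\sqrt r$. The next theorem shows that, without a battery, it is much cheaper to tolerate a known harvest than to protect the harvest as well.

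**Theorem 4.** *As $r\to0$, $\ \bar\Psi_0(r)=(1+o(1))\,r\ln(1/r)$.*

*Proof. Lower bound.* Take $X,E\in\{0,1\}$ with $\Pr\{X=0\}=\varepsilon$ and $\Pr\{E=0\}=\delta$. Then $\bar{\mathcal I}_0=\delta h_b(\varepsilon)$, as in [1, Section V]. For $Y=(X-E)^+$, comparing $p_{Y|X}$ with the Bernoulli$(\delta)$ law gives $\mathcal I_0\le\varepsilon\ln\frac1{1-\delta}$. Choose $\varepsilon$ to make this equal to $r$. Then
$$\liminf_{r\to0}\frac{\bar\Psi_0(r)}{r\ln(1/r)}\ge\frac{\delta}{-\ln(1-\delta)},$$
and the right side tends to $1$ as $\delta\to0$.

*Upper bound.* Replacing $r$ by $r+r^2$ does not affect the claim. By Theorem 1 we may therefore assume that some $Y\in[(X-E)^+,X]$ has $I(X;Y)\le r<1$. Let $\mu$ be the law of $X$, let $F$ be its distribution function, and set
$$T=\mu(-\infty,Y),\qquad M=\mu[Y,X],$$
so that $F(X)=T+M$.

*Step 1: two estimates.* Applying (2) with $\exp f=\mathbf 1\{y\le x\}$ gives $0\le r+\ln(1-\mathbb ET)$. Hence $\mathbb ET\le r$.

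For every $y$ and every $m\ge0$, we have $\mu\{x\ge y:\mu[y,x]\le m\}\le m$. As $I(X;Y)$ is finite, it follows that $M>0$ almost surely. It also follows that
$$\mathbb E_\otimes\big[\mathbf 1\{Y\le X\}(\sqrt{T/M}-1)^+\big]\le\mathbb E\int_0^T(\sqrt{T/m}-1)\,dm=\mathbb ET\le r .$$
Let $D=\ln^+(T/M)$. Applying (2) with $f=D/2$ on $\{y\le x\}$ and $f=0$ elsewhere gives the first inequality in
$$\mathbb ED\le4r,\qquad \ln\frac1M\le\ln\frac2{F(X)}+D. \tag{15}$$
The second holds because $F(X)\le2\max\{T,M\}$.

*Step 2: outputs that are usually feasible.* Represent $X$ as a nonincreasing function of a uniform variable $U$, with $U$ conditionally independent of $(E,Y)$ given $X$. Then $U$ is independent of $E$, and $I(U;Y)\le r$.

For $k>0$, let $w_k(e)=\Pr\{U\le kT\mid E=e\}$. The event $\{U\le kT\}$ has probability at most $kr$ under the product law. Applying (2) to $\theta$ times its indicator gives
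$$\mathbb Ew_k(E)\le\gamma(k)\,r,\qquad \gamma(k)=\inf_{\theta>0}\frac{1+k(\exp\theta-1)}{\theta}. \tag{16}$$
As $K\to\infty$, we have $\gamma(K)/K\to1$ and $\gamma(1/K)\to0$. To see this, take $\theta=K^{-1/2}$ and $\theta=\ln K$, respectively.

Define $y_k=y_k(e)=\inf\{y:\Pr\{X>y+e\}\le k\Pr\{X\le y\}\}$. Taking limits from the right and from the left gives
$$\Pr\{X>y_k+e\}\le k\Pr\{X\le y_k\},\qquad k\Pr\{X<y_k\}\le\Pr\{X\ge y_k+e\}.$$
Condition on $E=e$. If $X>y_k+e$, then $Y>y_k$, and so $U\le\Pr\{X>y_k+e\}\le kT$. If $U<k\Pr\{X<y_k\}$, then $X\ge y_k+e$, so $Y\ge y_k$ and again $U\le kT$. Thus
$$\Pr\{X>y_k+e\}\le w_k(e),\qquad \Pr\{X<y_k\}\le w_k(e)/k. \tag{17}$$

*Step 3: the policy.* Fix $K>1$. For a given $e$, abbreviate
$$y=y_K,\quad y'=y_{1/K},\quad w=w_K(e),\quad w'=w_{1/K}(e),\quad d=w+Kw'.$$
By (16), the average of $d$ over $E$ is $O_K(r)$. By (17), the measure
$$\nu_e=\tfrac12\delta_y+\tfrac12\delta_{y'}+\mu|_{(-\infty,y')}+r\mu$$
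has mass at most $1+d+r$. Draw $Z$ from $\nu_e$ conditioned on $J=[X-e,X]$, and output $Z^+$, which is feasible.

If $J$ contains both $y$ and $y'$, then $\nu_e(J)\ge1$. By (17), this fails with probability at most $2d$. If $J$ contains just one of them, then $\nu_e(J)\ge1/2$.

Let $N$ be the event that $J$ contains neither. On $N$, either $X<y'$ and $\nu_e(J)\ge M$, or $X>y'+e$ and $\nu_e(J)\ge rM$. Hence (3), (15) and (17) give
$$I(X;Z|E=e)\le r+3d+w'\ln\frac1r+\varphi(\Pr\{N|E=e\})+\mathbb E[D|E=e], \tag{18}$$
where $\varphi(p)=\int_0^p\ln(2/t)\,dt$. Here we used that $\Pr\{F(X)\le t\}\le t$ and that $X$ is independent of $E$. The function $\varphi(p)=p\ln(2/p)+p$ is increasing and concave on $[0,2]$.

If $d<1$, then $\Pr\{X>y+e\}+\Pr\{X<y'\}<1$, which forces $y'\le y+e$. In that case $N\subseteq\{X<y\}\cup\{X>y'+e\}$, so $\Pr\{N|E=e\}\le w/K+w'$. If $d\ge1$, then $\varphi(1)\le2d$. In both cases,
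$$\varphi(\Pr\{N|E=e\})\le\varphi(w/K+w')+2d .$$
Average (18) over $E$, using (15), (16) and Jensen's inequality. This gives
$$\bar{\mathcal I}_0\le\Big(\frac{\gamma(K)}K+2\gamma(1/K)\Big)r\ln\frac1r+O_K(r),$$
with constants independent of $p_X$ and $p_E$. Let $r\to0$ and then $K\to\infty$. ∎

## V. Input Load with Memory

The proof of (4) needs independent loads. We now remove this assumption, at the cost of a weaker bound. For $1/2<\beta<1$, define
$$\kappa_\beta=\max_{0\le\varepsilon\le1}\frac{(1-\varepsilon)^{2\beta}}{1-2(\varepsilon(1-\varepsilon))^\beta},\qquad
\Phi(r)=\inf_{1/2<\beta<1}\frac{\beta r+\ln\kappa_\beta}{1-\beta}.$$

**Theorem 5.** *Let the load take values in a finite set $\mathcal X$, and let the joint law of the load and harvest processes be otherwise arbitrary. For every $B\in[0,\infty]$,*
$$\bar{\mathcal I}_B\le\mathcal J_B\le\Phi(\mathcal I_B).$$
*Moreover, $\Phi(r)\le r+2\ln r+O(1)$ as $r\to\infty$, and $\Phi(r)\to0$ as $r\to0$.*

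The proof splits recursively at a median, a device used for piercing boxes [16]. Related decompositions into product sets appear in [13], and large product sets of comparable pairs in the Boolean cube are found in [14].

**Lemma 3.** *Let $a$ and $b$ be finite measures on $\mathcal X$. The set $\{(y,x)\in\mathcal X^2:y\le x\}$ has a partition into rectangles $C\times D$ with*
$$\sum\big(a(C)\,b(D)\big)^\beta\le\kappa_\beta\big(a(\mathcal X)\,b(\mathcal X)\big)^\beta .$$

*Proof.* We use induction on $|\mathcal X|$. The claim is trivial if either measure vanishes, so normalize both to have mass one. Let $z$ be a median of $(a+b)/2$, and put $\varepsilon_1=b(-\infty,z)$ and $\varepsilon_2=a(z,\infty)$. Then $a(-\infty,z)\le1-\varepsilon_1$ and $b(z,\infty)\le1-\varepsilon_2$.

Take the rectangle $\{y\le z\}\times\{x\ge z\}$. Every remaining pair lies entirely below $z$ or entirely above it, and we apply the induction hypothesis to each side. The resulting sum is at most
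$$
\begin{aligned}
&\big((1-\varepsilon_1)(1-\varepsilon_2)\big)^\beta+\kappa_\beta\sum_{i=1}^2\big(\varepsilon_i(1-\varepsilon_i)\big)^\beta\\
&\qquad\le\frac12\sum_{i=1}^2\Big[(1-\varepsilon_i)^{2\beta}+2\kappa_\beta\big(\varepsilon_i(1-\varepsilon_i)\big)^\beta\Big]\le\kappa_\beta .\qquad∎
\end{aligned}
$$

*Proof of Theorem 5.* Take any policy. Rounding each $Y_t$ up to $\mathcal X$ preserves feasibility by Lemma 1 and does not increase the leakage, so assume $Y_t\in\mathcal X$.

The EMU simulates this policy and selects rectangles $R_t=C_t\times D_t$ one at a time. Given the rectangles already selected, regarded as fixed sets, it applies Lemma 3 to
$$a=\Pr\{Y_t\in\cdot,\ Y_i\in C_i\ \forall i<t\},\qquad b=\Pr\{X_t\in\cdot,\ X_i\in D_i\ \forall i<t\}.$$
It lets $R_t$ be the rectangle containing $(Y_t,X_t)$ and draws $Z_t=\max C_t$ from the grid. This rule is causal, and it is feasible because $Y_t\le Z_t\le X_t$.

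Each value of $R^n$ corresponds to a product event $\{Y^n\in\prod_tC_t\}\cap\{X^n\in\prod_tD_t\}$, and these events are disjoint. Let $p$ and $q$ be their probabilities under the joint law of $(Y^n,X^n)$ and under the product of its two marginals. Iterating Lemma 3 gives $\sum q^\beta\le\kappa_\beta^n$. Data processing gives $\sum p\ln(p/q)\le I(X^n;Y^n)$. By Gibbs' inequality,
$$H(R^n)\le\beta\sum p\ln\frac1q+n\ln\kappa_\beta\le\beta\big(I(X^n;Y^n)+H(R^n)\big)+n\ln\kappa_\beta .$$
Since $I(X^n,E^n;Z^n)\le H(R^n)$, rearranging proves $\mathcal J_B\le\Phi(\mathcal I_B)$.

For large $r$, take $\beta=1/2+1/r$. Then $\kappa_\beta\le(1-4^{-1/r})^{-1}\le r$, which gives $\Phi(r)\le r+2\ln r+O(1)$.

For small $r$, take $\beta=1-\delta$ with $\delta\le1/4$. Convexity in the exponent gives $v^\beta\le(1-2\delta)v+2\delta\sqrt v$. Therefore
$$(1-\varepsilon)^{2\beta}+2(\varepsilon(1-\varepsilon))^\beta\le1-\varepsilon^2+6\delta\sqrt\varepsilon\le1+O(\delta^{4/3}).$$
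The denominator in the definition of $\kappa_\beta$ is at least $1-2^{-1/2}$, so $\ln\kappa_\beta=O(\delta^{4/3})$. Choosing $\delta=r^{3/4}$ gives $\Phi(r)=O(r^{1/4})$. ∎

## VI. Conclusions

We have bounded how much SM privacy can depend on the secrecy of the harvest. For i.i.d. loads and any finite battery, $\Psi$ is the exact worst-case relation between load leakage and joint leakage, although neither rate has a known single-letter expression for a general battery. For the two scenarios of [1], the largest gap is $\ln r+1+o(1)$ at large leakage. Without a battery, the largest ratio is $(1+o(1))\ln(1/r)$ at small leakage.

We have not determined $\bar\Psi_B$ at intermediate leakage, or its behavior at small leakage when $B>0$. We also do not know whether the factor $2$ in Theorem 5 is necessary.

## References

[1] G. Giaconi, D. Gündüz and H. V. Poor, "Smart meter privacy with an energy harvesting device and instantaneous power constraints," *Proc. IEEE ICC*, 2015; arXiv:1506.02031.

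[2] G. Giaconi, D. Gündüz and H. V. Poor, "Smart meter privacy with renewable energy and an energy storage device," *IEEE Trans. Inf. Forensics Security*, 2018; arXiv:1703.08390.

[3] G. Giaconi and D. Gündüz, "Smart meter privacy with renewable energy and a finite capacity battery," *Proc. IEEE SPAWC*, 2016; arXiv:1605.04814.

[4] D. Varodayan and A. Khisti, "Smart meter privacy using a rechargeable battery: Minimizing the rate of information leakage," *Proc. IEEE ICASSP*, 2011.

[5] O. Tan, D. Gündüz and H. V. Poor, "Increasing smart meter privacy through energy harvesting and storage devices," *IEEE J. Sel. Areas Commun.*, 2013.

[6] J. Gómez-Vilardebó and D. Gündüz, "Privacy of smart meter systems with an alternative energy source," *Proc. IEEE ISIT*, 2013.

[7] S. Li, A. Khisti and A. Mahajan, "Information-theoretic privacy for smart metering systems with a rechargeable battery," *IEEE Trans. Inf. Theory*, 2018; arXiv:1510.07170.

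[8] J. Körner, "Coding of an information source having ambiguous alphabet and the entropy of graphs," *Trans. 6th Prague Conf. Information Theory*, 1973.

[9] J. Cardinal, S. Fiorini, G. Joret, R. Jungers and J. I. Munro, "Sorting under partial information (without the ellipsoid algorithm)," *Combinatorica*, 2013; arXiv:0911.0086.

[10] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.

[11] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018; arXiv:1701.02827.

[12] R. L. Frank, E. H. Lieb and R. Seiringer, "Hardy–Lieb–Thirring inequalities for fractional Schrödinger operators," *J. Amer. Math. Soc.*, 2008.

[13] C. T. Li and A. El Gamal, "Distributed simulation of continuous random variables," *IEEE Trans. Inf. Theory*, 2017.

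[14] Z. Hunter, A. Milojević, B. Sudakov and I. Tomon, "Disjoint pairs in set systems and combinatorics of low rank matrices," arXiv:2411.13510.

[15] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*, Cambridge University Press, 2025, ch. 4.

[16] G. Károlyi, "On point covers of parallel rectangles," *Period. Math. Hungar.*, 1991.
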